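\documentclass[aps,prl,twocolumn,amsmath,amssymb]{revtex4-1}
\usepackage[mathscr]{eucal}

\newcommand{\tr}{\mathrm{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{\textbf{Unbounded entanglement advantage in the many-hypothesis discrimination power of a quantum detector}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a fixed measurement device is used $n$ times to tell two hypotheses apart, entangling its inputs does not improve the error exponent. Nor does it improve the Shannon capacity of the device. We show that entanglement can nevertheless be decisive when there are more hypotheses. For every $\epsilon>0$ we construct detectors of arbitrarily large dimension $d$ that, for large $n$, identify $d^{(1-\epsilon)n}$ entangled states without error but at most $c^n$ separable states, where $c$ depends only on $\epsilon$. Entangled inputs can thus raise the zero-error capacity of an entanglement-breaking channel from a constant to nearly $\log d$. For a suitable sequence of detectors, the optimal zero-error rate at entanglement depth $\ell$ is $(1-1/\ell)\log d$, to within $2\sqrt{\log d}$, for all $\ell$ at once. For a fixed, sufficiently large number of hypotheses, entanglement can multiply the error exponent by a factor arbitrarily close to $3$, and it never multiplies it by more than $4$. A strict gain occurs already for three hypotheses and the covariant qubit measurement. For detectors with finitely many outcomes there is no gain between the critical rate and the capacity.
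\end{abstract}

\maketitle

Every quantum protocol ends at a detector, and in the laboratory the detector is often the component that cannot be redesigned. What can be changed is the state that is fed into it. One may spread the information to be read over $n$ systems, send each of them through the same imperfect device, and process the $n$ outcomes together. The number of alternatives that can be resolved in this way, and the error incurred, tell us how well the device can stand in for an ideal measurement~\cite{LS}. It is then a basic question whether the $n$ systems should be entangled.

The known results suggest that they need not be. A detector is a quantum-classical channel, and hence entanglement breaking. Its capacity~\cite{OCMB,DDS} is attained with product inputs~\cite{Holevo,Shor}, and the strong converse holds also for entangled ones~\cite{WWY}. If no two states are perfectly distinguished in one use, then no two are in any number of uses~\cite{Duan,SS}. Most directly, Hirche, Hayashi, Bagan and Calsamiglia~\cite{HHBC} defined the discrimination power of a detector as its best error exponent for two hypotheses, and proved that i.i.d.\ inputs attain it. They showed that any entangled input can be imitated by a preparer who receives feedback, and feedback does not improve the exponent for two hypotheses~\cite{Hayashi}. With more hypotheses feedback does help~\cite{Shannon}. This leaves open how much of that help entanglement can provide when nothing is sent back to the preparer.

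In this letter we show that it can provide nearly all of it. We construct explicit detectors whose zero-error rate is bounded by a constant for separable inputs, and is almost $\log d$, the rate of an ideal measurement, for entangled inputs. For these detectors we also find, to leading order, the best rate at every entanglement depth. We then turn to a fixed number of hypotheses, where we show that the largest factor that entanglement can gain in the error exponent lies between $3$ and $4$. Three hypotheses suffice for a strict gain, even for one of the qubit detectors studied in Ref.~\cite{HHBC}.

Earlier advantages of this kind rest on resources that are absent here. Superadditivity of the Holevo information~\cite{Hastings}, recently shown to be unbounded~\cite{Wang}, and superactivation of the zero-error capacity~\cite{CCH,Duan} both require channels that are not entanglement breaking. Duan~\cite{Duan} found a large zero-error gain for an entanglement-breaking channel used alongside a noiseless qubit channel. The example of Ref.~\cite{DS} has several senders or receivers who are restricted to local operations. In Refs.~\cite{CLMW,LMMOR}, and in the recent superadditivity of the assisted random-coding exponent of measurement channels~\cite{CB}, the receiver shares entanglement with the sender. In our setting there is a single preparer, and the receiver holds nothing but a list of outcomes. We are not aware of an earlier gain in the zero-error capacity or the error exponent in this setting.

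Let us first fix the notation. A detector is a Positive Operator Valued Measure (POVM) ${\mathscr E}=\{E_k\}_{k\in{\cal K}}$ on ${\mathbb C}^d$. The set ${\cal K}$ is finite, except in Theorem~\ref{thm:cov}, and $\log$ is to base $2$. The preparer represents $M$ equally likely hypotheses by states $\rho_1,\dots,\rho_M$ of $n$ systems, which we call codewords. The outcome string ${\bf k}=(k_1,\dots,k_n)$ has probability $P_m({\bf k})=\tr[(E_{k_1}\otimes\dots\otimes E_{k_n})\rho_m]$, and the best guess of $m$ fails with probability
\begin{equation}
p_{\rm err}=1-\frac1M\sum_{\bf k}\max_m P_m({\bf k}).
\end{equation}
In terms of $O_{mm'}:=\sum_{\bf k}\min\{P_m({\bf k}),P_{m'}({\bf k})\}$ one has the elementary bounds
\begin{equation}
\frac1M\max_{m<m'}O_{mm'}\le p_{\rm err}\le\frac1M\sum_{m<m'}O_{mm'}.
\label{pair}
\end{equation}

A state has entanglement depth at most $\ell$~\cite{SM} if it is a mixture of pure states, each of which is a tensor product of factors on at most $\ell$ systems. The grouping into factors is arbitrary and may change from one state to another. Let $p^{(\ell)}(n,M)$ be the least $p_{\rm err}$ over codewords of depth at most $\ell$. Thus $\ell=1$ means separable inputs. For unrestricted inputs, $\ell=\infty$, we drop the superscript. For a fixed guessing rule the error is affine in each codeword, so pure codewords suffice. The figures of merit are
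\begin{align}
\zeta^{(\ell)}_M&=\limsup_{n\to\infty}\,-\tfrac1n\log p^{(\ell)}(n,M),\nonumber\\
\zeta^{(\ell)}(R)&=\limsup_{n\to\infty}\,-\tfrac1n\log p^{(\ell)}(n,\lceil2^{nR}\rceil),\\
C_0^{(\ell)}&=\sup\big\{\tfrac1n\log M:\ p^{(\ell)}(n,M)=0\big\}.\nonumber
\end{align}
They are the discrimination power for $M$ hypotheses, the error exponent at rate $R$, and the zero-error capacity. Perfectly distinguishable states are orthogonal, so $C_0\le\log d$. In this notation, the theorem of Ref.~\cite{HHBC} states that $\zeta_2=\zeta_2^{(1)}=\zeta_{\rm CB}$, where
\begin{equation}
\zeta_{\rm CB}=\sup_{\substack{\rho,\sigma\\0<s<1}}-\log\sum_k(\tr E_k\rho)^s(\tr E_k\sigma)^{1-s}.
\label{CB}
\end{equation}

We can now state our main result.

\begin{theorem}\label{thm:main}
Let $L\ge2$ and $q\ge2^L$ be integers, and let $d=2^{L-1}q$. There is a detector on ${\mathbb C}^d$ such that
\begin{equation}
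0\le C_0^{(\ell)}-\Big(1-\frac1\ell\Big)\log q\le L+2
\label{main}
\end{equation}
for all $1\le\ell\le L$. For this detector $\zeta^{(1)}(R)$ is finite at every rate $R\ge L+2$.
\end{theorem}

Given $0<\epsilon<1$, fix $L>1/\epsilon$. For all large $q$ we obtain
\begin{equation}
C_0^{(1)}\le L+2,\qquad C_0>(1-\epsilon)\log d .
\label{gap}
\end{equation}
Alternatively, take $d=2^{L^2}$. Then
\begin{equation}
\Big|C_0^{(\ell)}-\Big(1-\frac1\ell\Big)\log d\,\Big|\le2\sqrt{\log d}
\label{stair}
\end{equation}
for all $1\le\ell\le\infty$. For $\ell\le L$ this is immediate from Eq.~(\ref{main}). For $\ell>L$ both terms on the left lie between $L^2-2L$ and $L^2$.

\smallskip
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $r=2^{L-1}$ and $\omega={\rm e}^{2\pi i/q}$. Each system consists of a label $x\in{\mathbb Z}_q$ and a register ${\mathbb C}^r$. The vectors
\begin{equation}
\langle\phi_t|=\frac1{\sqrt q}\sum_{j=0}^{r-1}\omega^{jt}\langle j|,\qquad t\in{\mathbb Z}_q,
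\end{equation}
satisfy $\sum_t|\phi_t\rangle\langle\phi_t|=\openone$, so they define a phase measurement on the register. The detector reads $x$, measures $t$, and displays only the \emph{unordered} set $\{x,x+t\}$. Its elements are
\begin{equation}
E_k=\sum_{x,t:\ \{x,x+t\}=k}|x\rangle\langle x|\otimes|\phi_t\rangle\langle\phi_t|,
\label{detector}
\end{equation}
where $k$ runs over the subsets of ${\mathbb Z}_q$ with one or two elements. The true label is thus shown together with a decoy. Letting a measured register select the noise is an idea that we take from retro-correctable channels~\cite{BDSS,Duan}.

We begin with the lower bound, which is trivial for $\ell=1$. For $2\le\ell\le L$ we use $\ell$ systems, and let the hypotheses be the $q^{\ell-1}$ label strings ${\bf x}$ with $x_1+\dots+x_\ell=0$. Consider the nonzero polynomial
\begin{equation}
F(z_1,\dots,z_\ell)=\prod_{\substack{T\subseteq\{1,\dots,\ell\}\\|T|\ge2}}\Big(1-\prod_{i\in T}z_i\Big).
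\label{F}
\end{equation}
Its degree in each variable is $2^{\ell-1}-1\le r-1$. Replacing each monomial $z_1^{j_1}\cdots z_\ell^{j_\ell}$ by $|j_1\dots j_\ell\rangle$ and normalizing therefore gives a state $|F\rangle$ of the $\ell$ registers. The codeword for ${\bf x}$ is $|{\bf x}\rangle|F\rangle$.

The phases $t_1,\dots,t_\ell$ have amplitude proportional to $F(\omega^{t_1},\dots,\omega^{t_\ell})$. Hence it never happens that two or more of them add up to zero. Suppose that another hypothesis ${\bf x}'$ has $x_i'\in\{x_i,x_i+t_i\}$ for all $i$, and let $T$ be the set of positions where ${\bf x}$ and ${\bf x}'$ differ. Both strings add up to zero, so $|T|\ge2$ and
\begin{equation}
\sum_{i\in T}t_i=\sum_{i\in T}(x_i'-x_i)=0,
\end{equation}
which is impossible. The displayed sets thus always determine ${\bf x}$, and $C_0^{(\ell)}\ge(1-1/\ell)\log q$.

We next show that unentangled systems can rule out very few decoys. Any $r$ of the vectors $\phi_t$ are linearly independent, as they form a Vandermonde matrix. There is therefore an $\eta>0$ such that every unit vector $f\in{\mathbb C}^r$ has $|\langle\phi_t|f\rangle|^2\ge q\eta$ for all but at most $r-1$ values of $t$. A pure state $\sum_x|x\rangle|f_x\rangle$ of one system has $\|f_x\|^2\ge1/q$ for some $x$. To each such state we can thus attach a label $x$ and a set $N\subset{\mathbb Z}_q\setminus\{x\}$, with $|N|\le r-1$, such that every outcome $\{x,y\}$ with $y\notin N\cup\{x\}$ has probability at least $\eta$.

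Form a random set $S\subseteq{\mathbb Z}_q$ by including each element independently with probability $1/r$. Say that $S$ selects a state if $x\in S$ and $N\cap S=\emptyset$. Each state is selected with probability at least
\begin{equation}
\frac1r\Big(1-\frac1r\Big)^{r-1}\ge\frac1{{\rm e}r}.
\end{equation}
Two states selected by the same $S$ share an outcome that has probability at least $\eta$ under both. If $x\ne x'$, this outcome is $\{x,x'\}$. If $x=x'$, it is $\{x,y\}$ for any $y\notin N\cup N'\cup\{x\}$, and such a $y$ exists because $q\ge2r$.

Now take $M>({\rm e}r)^n$ pure product codewords, and draw an independent $S$ for each position. The expected number of codewords selected at all positions exceeds one. So two codewords share an outcome string that has probability at least $\eta^n$ under both, and Eq.~(\ref{pair}) gives
\begin{equation}
p^{(1)}(n,M)\ge\eta^n/M\quad\text{if}\quad M>({\rm e}r)^n .
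\label{sep}
\end{equation}
Since $\log({\rm e}r)<L+2$, this proves the statement about $\zeta^{(1)}(R)$.

Finally, take $M$ pure codewords of depth at most $\ell$ that are identified without error. Each has at least $h=\lceil n/\ell\rceil$ tensor factors. For each codeword choose a set $I$ of $h$ systems that lie in different factors. The $d$ vectors $|x\rangle|\phi_t\rangle$ with $0\le t<r$ form a basis of one system. We can therefore choose one of them for each system outside $I$, so that their partial inner product with the codeword is nonzero. What remains is a \emph{product} vector on $I$.

There are at most $2^nd^{n-h}$ choices of $I$ and of the basis vectors. Consider the codewords for which a given choice was made. By Eq.~(\ref{detector}), $|x\rangle\langle x|\otimes|\phi_t\rangle\langle\phi_t|\le E_{\{x,x+t\}}$. If two of the remaining vectors shared an outcome string on $I$, the two codewords would thus share one on all $n$ systems. Hence the remaining vectors are identified without error, and by Eq.~(\ref{sep}) there are at most $({\rm e}r)^h$ of them. Using $d=qr$ and $q>{\rm e}$,
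\begin{equation}
M\le2^nd^{n-h}({\rm e}r)^h\le(2qr)^n({\rm e}/q)^{n/\ell}.
\end{equation}
As $\log(2r)=L$ and $\log{\rm e}<2$, the upper bound in Eq.~(\ref{main}) follows.
\end{proof}
\smallskip

The entangled state $|F\rangle$ is the same for all hypotheses, so it carries no information. Its role is to replace feedback. Once $\ell-1$ registers have been measured, the last one is left in a state that rules out exactly those decoys that would create an ambiguity.

The advantage does not depend on exactly vanishing probabilities. In the Appendix we add weak white noise to the detector, so that all its elements have full rank. At each rate with $L+2\le R<(1-1/L)\log q$, the exponent $\zeta(R)$ then diverges as the noise decreases, while $\zeta^{(1)}(R)$ stays bounded.

One may also ask how small the separable capacity can be. If $C_0^{(1)}<1$, then no two states are perfectly distinguished in one use, and $C_0=0$~\cite{Duan}. One bit is already compatible with an unbounded gain.

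\begin{theorem}\label{thm:bit}
For every $q\ge3$ there is a detector on ${\mathbb C}^{4q}$ with $C_0^{(1)}=1$ and $C_0^{(2)}\ge\frac12\log q$.
\end{theorem}

The proofs of this and of the following results are given in the Appendix.

So far the number of hypotheses has grown with $n$. We now keep it fixed, as in Ref.~\cite{HHBC}. The gain is then bounded, but it can be substantial.

\begin{theorem}\label{thm:three}
Every detector satisfies $\zeta_M\le4\zeta_M^{(1)}$ for all $M\ge2$. For every $\delta>0$ and every sufficiently large $M$, there is a detector with $0<\zeta_M^{(1)}<\infty$ and
\begin{equation}
\zeta_M\ge(3-\delta)\,\zeta_M^{(1)}.
\end{equation}
\end{theorem}

Separable codewords lose here for the reason behind the Plotkin bound and the classical zero-rate exponent~\cite{SGB}: a single system cannot serve all pairs of hypotheses at once. Entangled codewords can partly escape this limitation. Neither a large dimension nor a purpose-built device is needed to see the effect.

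\begin{theorem}\label{thm:cov}
For the covariant qubit POVM $\{\openone+\vec n\cdot\vec\sigma\}_{\vec n\in{\mathbb S}^2}$ one has $\zeta_3^{(2)}>\zeta_3^{(1)}$.
\end{theorem}

The theorem of Ref.~\cite{HHBC} therefore cannot be extended even to three hypotheses and $d=2$.

At high rates, on the other hand, the feedback argument of Ref.~\cite{HHBC} applies again. For a set ${\cal P}$ of distributions on ${\cal K}$, Gallager's function~\cite{Gallager} is
\begin{equation}
G_{\cal P}(s)=\sup\,-\log\sum_k\Big[\sum_jp_jP_j(k)^{\frac1{1+s}}\Big]^{1+s},
\label{G}
\end{equation}
where the supremum is over finite ensembles $\{p_j,P_j\}$ in ${\cal P}$. We write $G$ when ${\cal P}$ is the set of outcome distributions of one use of the detector. Let $C$ be the Shannon capacity of the detector. The critical rate $R_{\rm cr}$ is the infimum of the rates $R\ge0$ for which $\sup_{s\ge0}[G(s)-sR]$ is attained at some $s\le1$. The next statement follows quickly from the sphere-packing bound with feedback of Augustin and Nakibo\u glu~\cite{Nak}.

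\begin{proposition}\label{prop:cr}
For every detector and $R_{\rm cr}<R<C$,
\begin{equation}
\zeta(R)=\zeta^{(1)}(R)=\max_{0\le s\le1}[G(s)-sR].
\end{equation}
\end{proposition}

No fixed fraction of $R_{\rm cr}$ can take its place in this statement. Indeed, $R_{\rm cr}\le\log d$, and the detectors of Eq.~(\ref{gap}) have $\zeta^{(1)}(R)<\zeta(R)=\infty$ whenever $L+2\le R\le(1-\epsilon)\log d$.

To summarize, entangled inputs do not improve the error exponent of a detector for two hypotheses, or between the critical rate and the capacity, but they can do so in between. They can nearly triple the exponent for a fixed number of hypotheses, and they can raise the zero-error capacity from a constant to almost $\log d$. At the end of the Appendix we also answer a question left open in Ref.~\cite{HHBC}, by showing that the optimal pair in Eq.~(\ref{CB}) need not be orthogonal. Two problems remain. We have not determined the best constant in Theorem~\ref{thm:three}, and we do not know whether $C_0$ can approach $\log d$ when $C_0^{(1)}$ is a single bit.

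\clearpage
\onecolumngrid
\appendix

\section{Appendix: Proofs and further remarks}

\section{Noisy detectors}

Let ${\mathscr E}$ be the detector of Eq.~(\ref{detector}). For $0<\nu<1$, let ${\mathscr E}_\nu$ have the full-rank elements $(1-\nu)E_k+\nu\openone/|{\cal K}|$.

\begin{proposition}
Let $L+2\le R<(1-1/L)\log q$. As $\nu\to0$, the exponent $\zeta^{(1)}(R)$ of ${\mathscr E}_\nu$ stays bounded and $\zeta(R)$ tends to infinity.
\end{proposition}

\begin{proof}
The noise is a post-processing of the outcome, so it cannot lower the error. Equation~(\ref{sep}) thus gives $\zeta^{(1)}(R)\le R+\log(1/\eta)$ for all $\nu$.

For the entangled code, use the $q^{L-1}$ states $|{\bf x}\rangle|F\rangle$ of $L$ systems as an alphabet. Let $B_\nu$ be the largest overlap $\sum_{\bf k}\sqrt{P({\bf k})P'({\bf k})}$ between the outcome distributions of two different symbols. It is continuous in $\nu$ and vanishes at $\nu=0$. Since $LR<\log q^{L-1}$, the Gilbert--Varshamov bound gives a $\gamma>0$ with the following property: for all large $n$ there are $M=\lceil2^{nR}\rceil$ words of length $\lfloor n/L\rfloor$ over this alphabet, any two of which differ in at least a fraction $\gamma$ of the positions. By Eq.~(\ref{pair}) and $\min\{P,P'\}\le\sqrt{PP'}$, we get $p_{\rm err}\le MB_\nu^{\gamma\lfloor n/L\rfloor}$. Hence $\zeta(R)\ge(\gamma/L)\log(1/B_\nu)-R$, which diverges.
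\end{proof}

\section{One bit of separable capacity}

In this section we prove Theorem~\ref{thm:bit}. For $y=1,\dots,q$ define a real orthonormal qubit basis $\beta_y$ by
\begin{equation}
|\beta_y^0\rangle\propto|0\rangle+y|1\rangle,\qquad|\beta_y^1\rangle\propto-y|0\rangle+|1\rangle .
\label{beta}
\end{equation}
No two of these $2q$ vectors are parallel. A system consists of a label $x\in\{1,\dots,q\}$, a bit $u$, and a qubit. The detector reads $x$ and $u$, draws a decoy $y\ne x$ uniformly at random, and measures the qubit in the basis $\beta_y$, with result $c$. It displays the set $\{x,y\}$ and the bit
\begin{equation}
b=\begin{cases}c&\text{if }x<y,\\ c\oplus u&\text{if }x>y.\end{cases}
\end{equation}

To send $x$ in two uses, give both systems the label $x$, set $u=0$ in the first and $u=1$ in the second, and prepare the qubits in $|\Phi\rangle=(|00\rangle+|11\rangle)/\sqrt2$. If the two displayed sets differ, their intersection is $\{x\}$. If they agree, both qubits were measured in the same real basis and gave the same result. The displayed bits are then equal exactly when $x$ is the smaller element of the set. Hence $C_0^{(2)}\ge\frac12\log q$.

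For separable codewords we may assume that each system is in a pure state with definite $x$ and $u$, because the detector begins by reading these. Such a state gives a deterministic bit $b$ for at most one decoy. Color the state by that bit, or by $0$ if there is no such decoy.

Suppose that two states have disjoint sets of outcomes. They cannot have the same label, since their bits would then have to be deterministic for all $q-1\ge2$ decoys. So their labels $x$ and $x'$ differ, and both can display $\{x,x'\}$. The bits that accompany this set must be deterministic and different, so the two states have different colors. It follows that two product codewords with the same string of colors share an outcome string, and $C_0^{(1)}\le1$. Equality holds because $|1\rangle|0\rangle|\beta_2^0\rangle$ and $|2\rangle|0\rangle|\beta_1^1\rangle$ have no outcome in common.

\section{Fixed number of hypotheses}

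Here we prove Theorem~\ref{thm:three}, starting with the factor $4$. By Eq.~(\ref{pair}) and the theorem of Ref.~\cite{HHBC}, $\zeta_M\le\zeta_2=\zeta_{\rm CB}$. Fix $\rho$, $\sigma$ and $0<s<1$. Divide the systems into $2^M$ equal groups, one for each way of assigning $\rho$ or $\sigma$ to each hypothesis. For $m\ne m'$, a quarter of the systems carry $\rho$ under $m$ and $\sigma$ under $m'$. The bound $O_{mm'}\le\sum_{\bf k}P_m({\bf k})^sP_{m'}({\bf k})^{1-s}$ factorizes over the systems, and each of the other systems contributes a factor of at most $1$. Hence $\zeta_M^{(1)}\ge\zeta_{\rm CB}/4\ge\zeta_M/4$.

For the second part we need a Plotkin-type bound for a distance that is not symmetric. The argument is that of Koml\'os~\cite{Komlos}; see Ref.~\cite{BD} for its use in zero-rate coding. We state it for vectors because it must not depend on the size of the alphabet. For a nonempty index set $I$, we write $f_I$ for the average of the vectors $f_m$ with $m\in I$, and likewise $g_I$.

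\begin{lemma}\label{lem:K}
For all $\Lambda,\tau>0$ there is an $M_0$ with the following property. Let $M\ge M_0$, and let $f_1,\dots,f_M$ and $g_1,\dots,g_M$ be vectors of norm at most $\Lambda$ in a real Euclidean space of any dimension. If $\langle f_I,g_I\rangle\le\frac12$ for every nonempty $I$, then there are $m\ne m'$ with
\begin{equation}
\langle f_m,g_{m'}\rangle\le\tfrac12+\tau\qquad\text{and}\qquad\langle f_{m'},g_m\rangle\le\tfrac12+\tau .
\end{equation}
\end{lemma}

\begin{proof}
Choose an integer $h$ with $2\Lambda^2/\sqrt h\le\tau/2$, and cut $[-\Lambda^2,\Lambda^2]$ into finitely many intervals of length at most $\tau/2$. By Ramsey's theorem, if $M_0$ is large there are $2^h$ indices among which all $\langle f_m,g_{m'}\rangle$ with $m<m'$ lie in a single interval, and all those with $m>m'$ also lie in a single interval.

Split these indices into a lower and an upper half, split each half in the same way, and so on, $h$ times. Let $a_j\in[0,\Lambda^2]$ be the mean of $\|f_I\|^2$ over the $2^j$ parts present after $j$ steps. By the parallelogram law, $a_{j+1}-a_j$ is the mean of $\|f_I-f_J\|^2/4$ over the pairs of halves $(I,J)$ created in step $j+1$. Some such pair therefore has $\|f_I-f_J\|\le2\Lambda/\sqrt h$. For this pair,
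\begin{equation}
\langle f_I,g_J\rangle\le\langle f_J,g_J\rangle+\frac\tau2\le\frac{1+\tau}2,\qquad
\langle f_J,g_I\rangle\le\langle f_I,g_I\rangle+\frac\tau2\le\frac{1+\tau}2 .
\end{equation}
Each left-hand side is an average of numbers that lie in a single interval. So any $m\in I$ and $m'\in J$ will do.
\end{proof}

\medskip
\emph{The detector.} Let $r\ge2$ be even, $M\ge8r$ and $0<\varepsilon\le\frac12$. We modify the detector of the previous section, with $q=M$, and add a register ${\mathbb C}^r$. For $y=1,\dots,M$ let $v_y\in{\mathbb C}^r$ be the unit vector proportional to $(1,y^2,y^4,\dots,y^{2r-2})$, and put
\begin{equation}
A_y=\varepsilon\openone+(1-\varepsilon)|v_y\rangle\langle v_y| .
\end{equation}
The detector reads $x$ and $u$, draws $y\ne x$ uniformly, and measures the qubit in the basis $\beta_y$ of Eq.~(\ref{beta}), with result $c$. It displays $\{x,y\}$ and two bits $a,b$, as follows.
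\begin{itemize}
\item If $x<y$, then $a=0$ and $b=c$.
\item If $x>y$, it measures $\{A_y,\openone-A_y\}$ on the register and displays $a=0$ or $a=1$, respectively. The bit $b$ is $c\oplus u$, flipped with probability $\varepsilon$.
\end{itemize}

\emph{Entangled codewords.} Divide the systems into blocks of $r$, and each block into pairs. Under hypothesis $x$ all labels equal $x$. In each pair the bits $u$ are $0$ and $1$, and the qubits are in the state $|\Phi\rangle$. The $r$ registers of a block are in the totally antisymmetric state of $({\mathbb C}^r)^{\otimes r}$.

Let $y<x$, and consider an outcome string that is possible under both hypotheses. All its sets equal $\{x,y\}$. As it is possible under $y$, all its bits $a$ vanish and the two bits $b$ of each pair agree. Now condition on these sets under hypothesis $x$. The antisymmetric state is an eigenvector of $A_y^{\otimes r}$ with eigenvalue $\det A_y$, so all bits $a$ of a block vanish with probability $\varepsilon^{r-1}$. Independently, the bits $b$ of each pair agree with probability $2\varepsilon(1-\varepsilon)$. Thus $O_{xy}\le[\varepsilon^{r-1}(2\varepsilon)^{r/2}]^{\lfloor n/r\rfloor}$, and
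\begin{equation}
\zeta_M\ge\Big(\frac32-\frac1r\Big)\log\frac1\varepsilon-\frac12 .
\label{ent3}
\end{equation}

\emph{Separable codewords.} As before, we may assume that each codeword is a string of letters $w=(x,u,\psi)$, where $\psi\in{\mathbb C}^2\otimes{\mathbb C}^r$ is a unit vector. To a letter we attach the sets
\begin{equation}
N=\Big\{y:\ \min_c|\langle\beta_y^c\otimes v_y|\psi\rangle|^2<\eta\Big\},\qquad
S=\Big\{y:\ \min_c\big\|(\langle\beta_y^c|\otimes\openone)|\psi\rangle\big\|^2<\eta\Big\}\subseteq N .
\end{equation}
For fixed $c$, the vector $\beta_y^c\otimes v_y$ is proportional to $(1,y,\dots,y^{2r-1})$, up to a permutation and signs that do not depend on $y$. Any $2r$ of these vectors are therefore linearly independent. So are any two of the vectors $\beta_y^c$. We can thus fix $\eta\in(0,\frac12]$, depending on $M$ and $r$ but not on $\varepsilon$, such that $|N|\le4r-2$ and $|S|\le1$ for every letter.

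For two letters $w$ and $w'$, define
\begin{equation}
D(w,w')=[x'<x]\,\Big([x'\in N]+[x'\in S]\,[x\in S']\Big),
\end{equation}
where a bracket is $1$ if the statement inside holds and $0$ otherwise. Let $P_w$ be the outcome distribution of $w$. We claim that there is always an outcome $k$ with
\begin{equation}
P_w(k)\ge\frac\eta M\,\varepsilon^{D(w,w')},\qquad P_{w'}(k)\ge\frac\eta M\,\varepsilon^{D(w',w)} .
\label{common}
\end{equation}
If $x=x'$, choose $y\notin N\cup N'\cup\{x\}$, which is possible because $M\ge8r$. Then $k=(\{x,y\},0,0)$ has probability at least $\eta/M$ under both letters. Otherwise we may assume that $x'<x$, so that $D(w',w)=0$. For the two outcomes $k_b=(\{x,x'\},0,b)$ we have
\begin{equation}
MP_{w'}(k_b)\ge\big\|(\langle\beta_x^b|\otimes\openone)|\psi'\rangle\big\|^2,\qquad
MP_w(k_b)\ge(1-\varepsilon)\Gamma_{b\oplus u}+\varepsilon\,\Gamma_{b\oplus u\oplus1},
\end{equation}
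where $\Gamma_c=\langle\psi|(|\beta_{x'}^c\rangle\langle\beta_{x'}^c|\otimes A_{x'})|\psi\rangle$. Note that $A_{x'}\ge|v_{x'}\rangle\langle v_{x'}|$ and $A_{x'}\ge\varepsilon\openone$. In particular, $\Gamma_0+\Gamma_1\ge\varepsilon$. There are four cases.
\begin{itemize}
\item[(i)] If $x'\notin N$, then $D(w,w')=0$ and $MP_w(k_b)\ge\eta$ for both $b$.
\item[(ii)] If $x'\in N\setminus S$, then $D(w,w')=1$ and $MP_w(k_b)\ge\varepsilon\eta$ for both $b$.
\item[(iii)] If $x'\in S$ and $x\in S'$, then $D(w,w')=2$ and $MP_w(k_b)\ge\varepsilon(\Gamma_0+\Gamma_1)\ge\varepsilon^2$ for both $b$.
\item[(iv)] If $x'\in S$ and $x\notin S'$, then $D(w,w')=1$ and $MP_{w'}(k_b)\ge\eta$ for both $b$.
\end{itemize}
In the first three cases choose $b$ with $MP_{w'}(k_b)\ge1/2$. In the last, choose $b$ with $MP_w(k_b)\ge\varepsilon/2$. This proves Eq.~(\ref{common}).

We next write $D(w,w')=\langle f(w),g(w')\rangle$, with the vectors
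\begin{equation}
f(w)=\sum_{y\in N,\,y<x}|y\rangle\ \oplus\sum_{y\in S,\,y<x}|x,y\rangle,\qquad
g(w)=|x\rangle\oplus\sum_{y\in S}|y,x\rangle
\end{equation}
in ${\mathbb R}^M\oplus{\mathbb R}^{M\times M}$. Their norms are at most $\Lambda=2\sqrt r$, whatever $M$ is. In any finite list of letters, let $p_x$ be the fraction with label $x$, and let $p_{xy}$ be the fraction with label $x$ and $S=\{y\}$. Since $\sum_yp_{xy}\le p_x$, the averages $\bar f$ and $\bar g$ over the list satisfy
\begin{equation}
\langle\bar f,\bar g\rangle\le\sum_{y<x}\big(p_xp_y+p_{xy}p_{yx}\big)
\le\frac12\Big(1-\sum_xp_x^2\Big)+\frac12\sum_{x,y}p_{xy}^2\le\frac12 .
\label{plotkin}
\end{equation}

Let $w_{m,1},\dots,w_{m,n}$ be the letters of the $m$th codeword. Put $f_m=n^{-1/2}\bigoplus_if(w_{m,i})$ and $g_m=n^{-1/2}\bigoplus_ig(w_{m,i})$. By Eq.~(\ref{plotkin}), applied at each position, these vectors satisfy the hypothesis of Lemma~\ref{lem:K}. So if $M\ge M_0(\Lambda,\tau)$, there are $m\ne m'$ for which both $\sum_iD(w_{m,i},w_{m',i})$ and $\sum_iD(w_{m',i},w_{m,i})$ are at most $n(\frac12+\tau)$. Equation~(\ref{common}) then gives $O_{mm'}\ge(\eta/M)^n\varepsilon^{n(1/2+\tau)}$, and hence
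\begin{equation}
\zeta_M^{(1)}\le\Big(\frac12+\tau\Big)\log\frac1\varepsilon+\log\frac M\eta .
\label{sep3}
\end{equation}

Given $\delta$, choose $r$ and $\tau$ with $(\frac32-\frac1r)/(\frac12+\tau)>3-\delta$. Take any $M\ge\max\{8r,M_0\}$, and then take $\varepsilon$ small. Equations~(\ref{ent3}) and~(\ref{sep3}) give $\zeta_M\ge(3-\delta)\zeta_M^{(1)}$. The exponent $\zeta_M^{(1)}$ is finite by Eq.~(\ref{sep3}), and it is positive because it is at least $\zeta_M/4$. This completes the proof of Theorem~\ref{thm:three}.

\section{Covariant qubit measurement}

We now prove Theorem~\ref{thm:cov}. Sums over outcomes become integrals with respect to the normalized uniform measure on ${\mathbb S}^2$. A pure state $\psi$ with Bloch vector $\vec a$ has outcome density $P_\psi(\vec n)=2|\langle\vec n|\psi\rangle|^2=1+\vec n\cdot\vec a$. The overlap $B(\psi,\varphi)=\int\sqrt{P_\psi P_\varphi}$ depends only on the angle $\theta$ between the two Bloch vectors, and we also write it as $B(\theta)$. Directly, $B(0)=1$ and $B(\pi)=\pi/4$.

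Expand $\sqrt{1+z}=\sum_jc_j{\cal L}_j(z)$ in Legendre polynomials. The addition theorem gives $B(\theta)=\sum_jb_j{\cal L}_j(\cos\theta)$, with $b_j=c_j^2/(2j+1)\ge0$. From $c_1=\frac32\int_{-1}^1z\sqrt{1+z}\,dz=2\sqrt2/5$, and from Parseval's identity for the Lipschitz function $\sqrt{P_\psi}$ and its gradient,
\begin{equation}
b_1=\frac8{75},\qquad\sum_jb_j=1,\qquad\sum_jj(j+1)b_j=\int\big|\nabla\sqrt{P_\psi}\big|^2=\int\frac{1-\vec n\cdot\vec a}4=\frac14 .
\end{equation}
On $[-1,1]$ one has $|{\cal L}_j|\le1$ and $|{\cal L}_j'|\le j(j+1)/2$. Therefore
\begin{equation}
B(2\pi/3)\le1-\frac32b_1=0.84,\qquad\frac{dB}{d\cos\theta}\ge2b_1-\frac18>0 .
\label{B}
\end{equation}

Let $\psi_1,\psi_2,\psi_3$ minimize $B(\psi_1,\psi_2)B(\psi_1,\psi_3)B(\psi_2,\psi_3)$ over pure states, and call the minimum $\Pi$. If all three angles were $0$ or $\pi$, we would have $\Pi\ge(\pi/4)^2>0.61$. But $\Pi\le B(2\pi/3)^3<0.6$. So at least one of the angles lies strictly between $0$ and $\pi$.

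\medskip
\emph{Separable codewords.} Among three pure product codewords, two have densities $P$ and $P'$ with $\int\sqrt{PP'}\ge\Pi^{n/3}$. Under the probability density proportional to $\sqrt{PP'}$, the variable $Z=\ln(P/P')$ is a sum of $n$ independent terms. Each term has mean zero, by the reflection that exchanges the two Bloch vectors. Its variance is at most an absolute constant $V$, because the density at one position is at most $2/B(\pi)$ and $\ln(1+\vec n\cdot\vec a)$ is square integrable. By Jensen's inequality,
\begin{equation}
\int\min\{P,P'\}=\big\langle{\rm e}^{-|Z|/2}\big\rangle\int\sqrt{PP'}\ \ge\ {\rm e}^{-\sqrt{nV}/2}\,\Pi^{n/3}.
\end{equation}
Hence $\zeta_3^{(1)}\le-\frac13\log\Pi$.

\medskip
\emph{Entangled codewords.} As in the counterexamples to additivity~\cite{HW,Hastings}, we pair an object with its complex conjugate. For real $\lambda$ let
\begin{equation}
|\Psi_\psi\rangle=\frac{|\psi\rangle|\overline{\psi}\rangle-\lambda\,|\psi^\perp\rangle|\overline{\psi^\perp}\rangle}{\sqrt{1+\lambda^2}},\qquad
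w_\psi(\vec n)=\frac{\langle\vec n|\psi^\perp\rangle}{\langle\vec n|\psi\rangle}.
\end{equation}
Relabel the second outcome by complex conjugation, which preserves the measure. The outcome density of $\Psi_\psi$ is then
\begin{equation}
P_\psi(\vec n)\,P_\psi(\vec n')\,\frac{\big|1-\lambda\,w_\psi(\vec n)\overline{w_\psi(\vec n')}\big|^2}{1+\lambda^2}.
\end{equation}
Let $B_\lambda(\psi,\varphi)$ be the overlap of the densities of $\Psi_\psi$ and $\Psi_\varphi$, so that $B_0=B^2$. The square roots of these densities are proportional to moduli of amplitudes. They are thus bounded, uniformly Lipschitz in $\lambda$, and differentiable at $\lambda=0$ for almost all outcomes. Dominated convergence gives
\begin{equation}
\frac{d}{d\lambda}B_\lambda(\psi,\varphi)\Big|_{\lambda=0}=-|J_{\psi\varphi}|^2-|J_{\varphi\psi}|^2,\qquad
J_{\psi\varphi}=\int\sqrt{P_\psi P_\varphi}\;w_\psi .
\label{deriv}
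\end{equation}
Neither $\Psi_\psi$ nor $|J_{\psi\varphi}|$ depends on the phase of $\psi^\perp$. Choose this phase so that $\varphi\propto\cos(\theta/2)\psi+\sin(\theta/2)\psi^\perp$. Differentiating under the integral in the same way,
\begin{equation}
{\rm Re}\,J_{\psi\varphi}=\frac d{dt}B(\cos t\;\psi+\sin t\;\psi^\perp,\varphi)\Big|_{t=0}=-2B'(\theta).
\end{equation}
By Eq.~(\ref{B}), this is nonzero for $0<\theta<\pi$. The derivative in Eq.~(\ref{deriv}) is therefore nonpositive for all three pairs of the minimizing triple, and negative for at least one. For small $\lambda>0$ it follows that
\begin{equation}
\Pi_\lambda:=B_\lambda(\psi_1,\psi_2)\,B_\lambda(\psi_1,\psi_3)\,B_\lambda(\psi_2,\psi_3)<\Pi^2 .
\end{equation}
Represent hypothesis $m$ by copies of the six-qubit state $\Psi_{\psi_m}\otimes\Psi_{\psi_{m+1}}\otimes\Psi_{\psi_{m+2}}$, with indices modulo $3$. Then $O_{mm'}\le\Pi_\lambda^{\lfloor n/6\rfloor}$ for all $m\ne m'$, and
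\begin{equation}
\zeta_3^{(2)}\ge-\tfrac16\log\Pi_\lambda>-\tfrac13\log\Pi\ge\zeta_3^{(1)} .
\end{equation}

\section{Rates above the critical rate}

To prove Proposition~\ref{prop:cr} we use two results on a classical channel with finite alphabets, whose rows form the set ${\cal W}$. First, codes without feedback attain the exponent $\max_{0\le s\le1}[G_{\cal W}(s)-sR]$~\cite{Gallager}. Second, if $R$ lies strictly between $\lim_{s\to\infty}G_{\cal W}(s)/s$ and the capacity, then no sequence of codes with feedback has an exponent above $\sup_{s\ge0}[G_{\cal W}(s)-sR]$ (Theorem~1 of Ref.~\cite{Nak}). We also use that $G_{\cal W}(s)/s$ is nonincreasing (Lemma~3 of Ref.~\cite{Nak}).

Let ${\cal P}$ be the set of outcome distributions of the detector. The first result, applied to finite subsets of ${\cal P}$, gives $\zeta^{(1)}(R)\ge\max_{0\le s\le1}[G(s)-sR]$.

Since $R>R_{\rm cr}$, there is an $R_1<R$ for which $G(s)-sR_1$ attains its supremum over $s\ge0$ at some $s\le1$. Subtracting $s(R-R_1)$ shows that
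\begin{equation}
\sup_{s\ge0}[G(s)-sR]=\max_{0\le s\le1}[G(s)-sR],
\label{sup}
\end{equation}
and that $G(s_0)<s_0R$ for some large $s_0$.

Triangulate the probability simplex with mesh at most $1/j$, and let ${\cal W}_j$ be the set of vertices of the cells that meet ${\cal P}$. Its convex hull contains ${\cal P}$, so its capacity is at least $C>R$. Each of its points is within $1/j$ of ${\cal P}$. The sum in Eq.~(\ref{G}) is at least $|{\cal K}|^{-s}$, and for $s\le s_0$ it is uniformly continuous in the distributions of the ensemble. Hence $G_{{\cal W}_j}\le G+o(1)$ uniformly on $[0,s_0]$ as $j\to\infty$. In particular, for large $j$ we have $G_{{\cal W}_j}(s)/s\le G_{{\cal W}_j}(s_0)/s_0<R$ for all $s\ge s_0$.

As observed in Ref.~\cite{HHBC}, for any input state the distribution of an outcome, conditioned on the earlier outcomes, belongs to ${\cal P}$. It is thus a mixture of rows of ${\cal W}_j$. Every entangled code is therefore reproduced by a randomized feedback code for ${\cal W}_j$, and the randomness can be fixed without increasing the error. For large $j$ the second result gives
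\begin{equation}
\zeta(R)\le\max_{0\le s\le s_0}[G_{{\cal W}_j}(s)-sR].
\end{equation}
Letting $j\to\infty$ and using Eq.~(\ref{sup}) completes the proof.

\section{Non-orthogonal optimal pairs}

In Ref.~\cite{HHBC} it was suggested, on numerical evidence, that the supremum in Eq.~(\ref{CB}) is always attained by orthogonal states. This fails already for qubits.

\begin{proposition}
Let $E_k=\mu_k(\openone+\vec v_k\cdot\vec\sigma)$, $k=1,2,3$, be a qubit POVM whose elements are positive definite and linearly independent. If the three numbers $\vec v_1\cdot\vec v_2$, $\vec v_1\cdot\vec v_3$ and $\vec v_2\cdot\vec v_3$ are distinct, then no orthogonal pair attains $\zeta_{\rm CB}$.
\end{proposition}

An example is $\mu_k=1/3$ with $4\vec v_1=(1,0,0)$, $4\vec v_2=(0,2,0)$ and $4\vec v_3=(-1,-2,0)$.

\medskip
\begin{proof}
Orthogonal qubit states are pure. Suppose that $\psi$, $\psi^\perp$ and $s\in[0,1]$ minimize $\sum_kP_k^sQ_k^{1-s}$, where $P_k=\langle\psi|E_k|\psi\rangle$ and $Q_k=\langle\psi^\perp|E_k|\psi^\perp\rangle$. The minimum is less than $1$, so $0<s<1$ and the ratios $\xi_k=P_k/Q_k$ are not all equal. Put $z_k=\langle\psi^\perp|E_k|\psi\rangle$. Varying the two states separately, and using $\sum_kE_k=\openone$, we find
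\begin{equation}
\sum_kz_k\,\xi_k^{s-1}=\sum_kz_k\,\xi_k^{s}=\sum_kz_k=0 .
\end{equation}
If the $\xi_k$ are distinct, this generalized Vandermonde system forces $z_1=z_2=z_3=0$. The three $E_k$ are then diagonal in one basis, contrary to their linear independence. So we may assume that $\xi_1=\xi_2\ne\xi_3$. The last two equations give $z_3=0$, which means that $\vec v_3$ is a multiple of the Bloch vector $\vec a$ of $\psi$. On the other hand, $\xi_1=\xi_2$ means that $\vec a\cdot\vec v_1=\vec a\cdot\vec v_2$. Hence $\vec v_1\cdot\vec v_3=\vec v_2\cdot\vec v_3$, a contradiction.
\end{proof}

\end{document}
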